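# Optimal Deterministic Online Multiclass Classification with Partial Feedback up to the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic online classification with $K$ classes when the learner is told only whether its proposed label is correct. Kaneko, Sato and Sugiyama analyzed this problem for comparators whose scores on the incorrect classes have spread at most $\alpha<1$. For a comparator of norm $B$ and cumulative squared hinge loss $L$, they proved the mistake bound $O(K^2B^2/(1-\alpha)^2+K^4L/(1-\alpha)^4)$. We give a deterministic polynomial-time algorithm that makes

$$O\!\left(\frac{(K+\alpha^2K^2)B^2+L}{(1+\alpha-\alpha^2)^2}\right)$$

mistakes for every $\alpha$ below the golden ratio $\varphi$. The coefficient of $B^2$ is minimax optimal for $\alpha\le K^{-1/2}$. Under the random CSP hypothesis of Barak, Kindler and Steurer, the order $K+\alpha^2K^2$ is optimal among efficient deterministic algorithms. Under the same hypothesis the threshold is sharp: for $\alpha>\varphi$ and large $K$, no such algorithm has a bound proportional to $B^2$. A second algorithm has, for every fixed $\alpha$, a bound that is linear in $K$ and polynomial in $B$.

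## 1 Introduction

Margins have governed the analysis of online classification since the *perceptron* [19]. When the correct label is revealed in every round, margin-based methods such as the *passive-aggressive* algorithm [8] make $O(B^2+L)$ mistakes, whatever the dimension, the number of classes and the horizon $T$.

With *partial feedback*, the learner finds out only whether its own label was correct. Banditron [15], SOBA [5] and Gaptron [21] explore at random, and their bounds grow with $T$. For separable data, a deterministic learner can achieve $O(KB^2\log K)$ mistakes [1, 10], but the known algorithms for this take exponential time. Beygelzimer et al. [6] gave efficient randomized algorithms with finite bounds. These make $O(KB^2)$ expected mistakes under one-versus-rest separability, and $\min\{2^{\tilde O(K\log^2B)},2^{\tilde O(\sqrt B\log K)}\}$ under ordinary multiclass separability.

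The closest work to ours is that of Kaneko, Sato and Sugiyama [16]. Their algorithm, CSPA, is efficient and deterministic, and treats a rejected label as a *complementary label* [14]. Its guarantee requires the comparator's scores on the incorrect classes to be close together, as measured by a parameter $\alpha<1$. This leaves open whether the powers of $K$ in the guarantee are needed, and what happens for $\alpha\ge1$.

In this paper we answer both questions. The analysis of CSPA rests on a linear inequality between the score of a rejected label and the other scores. We use a quadratic inequality, and show how to exploit it while paying only $B^2$, where a quadratic kernel would pay $B^4$. Our contributions are as follows.

- We propose a second-order algorithm with a log-determinant potential (Section 3.1). For $\alpha<1$, it reduces the coefficient of $B^2$ from $K^2/(1-\alpha)^2$ to $O(K+\alpha^2K^2)$, and that of $L$ from $K^4/(1-\alpha)^4$ to $O(1)$. Its guarantee extends to all $\alpha<\varphi=(1+\sqrt5)/2$ (Section 4.1).
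- We show that the order $K+\alpha^2K^2$ and the threshold $\varphi$ are both optimal for efficient deterministic algorithms, assuming the random CSP hypothesis of [4] (Section 4.2).
- We propose a parameter-free kernel algorithm (Section 3.2) whose bound is linear in $K$ and polynomial in $B$ for every fixed $\alpha$ (Section 4.3).

## 2 Preliminary

### 2.1 Problem setting

Let $K\ge3$ and $[K]=\{1,\dots,K\}$. In round $t$ the algorithm receives $\mathbf x_t\in\mathbb R^d$, proposes $\hat y_t\in[K]$, and learns whether $\hat y_t$ equals the correct label $y_t$. The sequence is arbitrary. We write $\mathcal M$ for the set of rounds with $\hat y_t\ne y_t$, and $M=|\mathcal M|$.

We assume $\|\mathbf x_t\|\le1$. For instances of norm at most $R$, rescale them and replace $B$ by $RB$ below.

### 2.2 Model

A *comparator* consists of vectors $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^d$. It has norm at most $B$ if $\sum_i\|\mathbf u_i\|^2\le B^2$, and its score vector in round $t$ is $\mathbf z_t=(\mathbf u_i^\top\mathbf x_t)_{i\in[K]}$. For a score vector $\mathbf z$ and a label $y$, define the *margin* and the *spread* by

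$$\gamma(\mathbf z,y)=z_y-\max_{i\ne y}z_i,\qquad \Delta(\mathbf z,y)=\sum_{j\ne y}\Big(\max_{i\ne y}z_i-z_j\Big).$$

The comparator's hinge loss is $\ell_t^\star=\max\{0,1-\gamma(\mathbf z_t,y_t)\}$, and $L=\sum_t(\ell_t^\star)^2$. The condition we study is

$$\Delta(\mathbf z_t,y_t)\le\alpha\quad\text{for all }t.\tag{1}$$

Subtracting the mean of the $\mathbf u_i$ from each of them preserves margins and spreads and does not increase the norm. In the upper bounds we therefore assume $\sum_i\mathbf u_i=\mathbf 0$.

Under (1) with $\alpha<1$, and for instances of unit norm, Theorem 2 of [16] bounds the cumulative square loss of CSPA, and hence $M$, by

$$\left(\frac{K(K-1)}{(1-\alpha)^2}\sqrt L+\frac{\sqrt{K(K-1)}}{1-\alpha}\,B\right)^2.\tag{2}$$

The condition printed in that theorem has its differences in the opposite order:

$$\sum_{j\ne y_t}\Big(z_{t,j}-\min_{i\ne y_t}z_{t,i}\Big)\le\alpha\quad\text{for all }t.\tag{1'}$$

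The step of the proof in [16, Appendix A] that invokes the condition uses (1), so we take (1) as the intended assumption. The two conditions coincide for $K=3$. Theorem 5 covers both, and Section 5 returns to the difference.

## 3 Proposed Method

Both of our algorithms are deterministic, and both change their state only after a wrong proposal.

### 3.1 Update rule for spread below the golden ratio

Fix $0\le\alpha<\varphi$ and set

$$\kappa=1+\alpha-\alpha^2,\quad \eta=\frac{\kappa}{60},\quad b=(1+\eta)\alpha,\quad \theta=\frac4\eta\Big(\alpha^2+\frac{18}K\Big),\quad \lambda=\frac{K\theta}3.\tag{3}$$

Then $0<\kappa\le5/4$ and $\eta\le1/48$.

The method is based on the following fact, proved as Lemma 6. Under (1) and a unit margin, the value of $z_i^2+\alpha z_i$ at any incorrect class is below its average over all classes. A rejected label therefore gives a quadratic constraint on the comparator.

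We accumulate these constraints in one function per class,

$$Q_i(\mathbf u)=\mathbf u^\top A_i\mathbf u-2\mathbf h_i^\top\mathbf u .$$

The constraints are not convex, so some updates decrease $A_i$. We measure progress by the potential

$$\Psi(A,\mathbf h)=\min_{\mathbf u}\big(\mathbf u^\top A\mathbf u-2\mathbf h^\top\mathbf u\big)+\theta\log\det(A/\lambda),\qquad A\succ0.$$

**Lemma 1.** *Let $A\succ0$, $p=\mathbf x^\top A^{-1}\mathbf h$ and $v=\mathbf x^\top A^{-1}\mathbf x$. Suppose that $|c|\le1$ and $|c|v\le\eta/3$, and put*

$$A'=A+(c+\eta|c|)\,\mathbf x\mathbf x^\top,\qquad \mathbf h'=\mathbf h-\tfrac12cb\,\mathbf x.\tag{4}$$

*Then $A'\succ0$, and*

$$\Psi(A',\mathbf h')-\Psi(A,\mathbf h)\ \ge\ c\,(p^2+bp+\theta v)+\tfrac12\eta\theta|c|v .$$

*Proof.* The case $\mathbf x=\mathbf 0$ is trivial, so let $v>0$. Put $a=c+\eta|c|$. Since $av\ge-|c|v\ge-1/144$, we have $A'\succeq\frac{143}{144}A\succ0$.

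The update adds $az^2+cbz$ to the quadratic function, where $z=\mathbf u^\top\mathbf x$. Subject to $z=p+\xi$, the least value of the old function exceeds its minimum by $\xi^2/v$. Minimizing over $\xi$ and using $\det A'=(1+av)\det A$ gives

$$\Psi(A',\mathbf h')-\Psi(A,\mathbf h)=ap^2+cbp-\frac{v(ap+cb/2)^2}{1+av}+\theta\log(1+av).$$

We have $|a|\le(1+\eta)|c|$ and $\frac{144}{143}(1+\eta)^2\le1.05$. Hence

$$\frac{v(ap+cb/2)^2}{1+av}\le1.05\,c^2v\Big(2p^2+\frac{\alpha^2}2\Big)\le\eta|c|p^2+0.6\,\alpha^2|c|v$$

and

$$\log(1+av)\ge av-a^2v^2\ge cv+0.65\,\eta|c|v.$$

The increment is thus at least $c(p^2+bp+\theta v)+(0.65\,\eta\theta-0.6\,\alpha^2)|c|v$. Finally, $\alpha^2\le\eta\theta/4$ by (3). ∎

We propose the label that maximizes the coefficient of $c$ in Lemma 1.

> **Algorithm 1** (input: $\alpha<\varphi$)
>
> Initialize $A_i=\lambda I$ and $\mathbf h_i=\mathbf 0$ for all $i\in[K]$. In round $t$:
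>
> 1. Compute $p_i=\mathbf x_t^\top A_i^{-1}\mathbf h_i$ and $v_i=\mathbf x_t^\top A_i^{-1}\mathbf x_t$ for all $i$.
> 2. Propose the smallest label $\hat y_t$ that maximizes $p_i^2+bp_i+\theta v_i$.
> 3. If $\hat y_t$ is wrong:
>    - Put $r_i=\mathbb 1[i=\hat y_t]-1/K$ and $V_t=\sum_i|r_i|v_i$.
>    - Let $\omega_t$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with $\omega_tV_t\le\eta/3$.
>    - Update each $(A_i,\mathbf h_i)$ by (4), with $\mathbf x=\mathbf x_t$ and $c=\omega_tr_i$.

With rank-one updates of the inverses, a round takes $O(Kd^2)$ arithmetic operations. Since $A_i\succeq(143/144)^t\lambda I$ after $t$ rounds, $\log(1/\omega_t)$ grows at most linearly in $t$. For rational $\alpha$ and rational instances, the algorithm therefore also runs in polynomial time in the bit model.

Log-determinants are familiar from second-order online learning [3, 7], and Confidit [9] also adds a variance term to each score. Learning quadratic forms by matrix updates appears in [22]. The new ingredient is the signed update (4). Its matrix coefficients sum over the classes to at most $2\eta\omega_t$, so a trace bound controls the log-determinants with no dependence on $d$ or $T$.

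### 3.2 Update rule for arbitrary spread

For larger $\alpha$ we use the kernel $1/(2-\mathbf x^\top\mathbf x')$ of [20], which was brought to partial feedback in [6]. Its feature map is

$$\Phi(\mathbf x)=\big(2^{-(j+1)/2}\,\mathbf x^{\otimes j}\big)_{j\ge0}.$$

On the unit ball $\|\Phi(\mathbf x)\|\le1$, and the coordinate with $j=0$ always equals $2^{-1/2}$. In place of random exploration, we balance the rejected instances among the labels by recursive halving. This device comes from multicolour discrepancy theory [12].

> **Algorithm 2** (no parameters)
>
> Take a complete binary tree with $K'=2^H$ leaves, where $K\le K'<2K$. Mark each leaf with a label so that every label occurs. Each internal node $\nu$ stores a vector $\mathbf w_\nu$, initially $\mathbf 0$. In round $t$:
>
> 1. Descend from the root, going left at $\nu$ if $\langle\mathbf w_\nu,\Phi(\mathbf x_t)\rangle\le0$ and right otherwise. Propose the label of the leaf reached.
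> 2. If the label is wrong, add $\Phi(\mathbf x_t)$ to $\mathbf w_\nu$ at each node where the path went left, and subtract it at each node where the path went right.

A round needs one kernel evaluation per earlier mistake. Let $\Sigma_\nu$ be the sum of $\Phi(\mathbf x_t)$ over the rounds $t\in\mathcal M$ whose path visits $\nu$.

**Lemma 2.** *Every leaf $\nu$ satisfies $\|\Sigma_\nu-\Sigma_{\rm root}/K'\|\le3\sqrt{M/K'}+2$.*

*Proof.* Let $n_\nu$ be the number of mistakes whose path visits $\nu$. At an internal node, $\mathbf w_\nu=\Sigma_{\rm left}-\Sigma_{\rm right}$, and the routing rule gives $\|\mathbf w_\nu\|^2\le n_\nu$.

The constant coordinate of $\mathbf w_\nu$ then shows that $|n_{\rm left}-n_{\rm right}|\le\sqrt{2n_\nu}$. So each child has $\sqrt{n_{\rm child}}\le\sqrt{n_\nu/2}+1/2$. By induction, $\sqrt{n_\nu}\le\sqrt{M/2^j}+2$ at depth $j$.

Unrolling $\Sigma_{\rm child}=(\Sigma_\nu\pm\mathbf w_\nu)/2$ along the path to a leaf bounds the norm in the statement by

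$$\sum_{j=0}^{H-1}2^{j-H}\big(\sqrt{M/2^j}+2\big)\le3\sqrt{M/K'}+2.\qquad∎$$

## 4 Theoretical Analysis

### 4.1 Mistake bound

Our main result is the following.

**Theorem 3.** *Let $0\le\alpha<\varphi$ and $\kappa=1+\alpha-\alpha^2$. For every sequence, and every comparator of norm at most $B$ that satisfies (1), Algorithm 1 has*

$$M\le\frac{800\,(18K+\alpha^2K^2)B^2}{\kappa^2}+\frac{490}{\kappa}\sum_{t\in\mathcal M}\min\{\ell_t^\star,1\}.\tag{5}$$

*In particular,*

$$M\le\frac1{\kappa^2}\Big(490\sqrt L+29B\sqrt{18K+\alpha^2K^2}\Big)^2.\tag{6}$$

Appendix A contains the proof. We have not optimized the constants.

For $\alpha\le1$ we have $\kappa\ge1$. Compared with (2), the bound (6) thus has no singularity at $\alpha=1$ and no factor of $K$ in the loss term. For $\alpha\le K^{-1/2}$ it is $O(KB^2+L)$. On separable data of this kind, it also improves on the exponential-time deterministic bound of [1, 10] by a factor of $\log K$.

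In [16], mistakes are bounded through the learner's cumulative square loss. If Algorithm 1 reports the indicator vector of $\hat y_t$ as its scores, that loss equals $4M$, so (6) controls it as well.

### 4.2 Optimality

Fix $K$ and $\alpha$. Call a sequence *$(\alpha,B)$-separable* if some comparator of norm at most $B$ satisfies (1) and has $L=0$.

A deterministic algorithm, which may be told $B$ and $d$, has *rate* $C$ if it makes at most $CB^2$ mistakes on every $(\alpha,B)$-separable sequence, for all sufficiently large integers $B$ and all $d$. It is *efficient* if each round takes time polynomial in $B$ and in the bit length of its input so far.

A *random instance* for a predicate $P\subseteq\{\pm1\}^k$ has $n$ Boolean variables and $m$ independent constraints. Each constraint applies $P$ to a uniformly random tuple of $k$ distinct variables with uniformly random signs. We use the following case of the hypothesis of Barak, Kindler and Steurer [4], which extends Feige's hypothesis on random 3SAT [13].

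**Random CSP hypothesis.** *Suppose that $P$ contains the support of a distribution whose pairwise marginals are uniform, and let $\varepsilon>0$. There are arbitrarily large constants $\rho$ such that, with $m=\rho n$, no polynomial-time algorithm both*

- *accepts a random instance with probability $1-o(1)$, and*
- *rejects every instance in which some assignment satisfies at least $(1-\varepsilon)m$ constraints.*

The hypothesis is unproved. Its analogue for sum-of-squares algorithms is a theorem, even at degree $\Omega(n)$ [18].

**Theorem 4.**

1. *For every $\alpha\ge0$, any rate of a deterministic algorithm is at least $K-1$.*
2. *Assume the random CSP hypothesis. For $0\le\alpha\le\varphi$, any rate of an efficient deterministic algorithm is at least $(K+\alpha^2K^2)/220$.*
3. *Assume the random CSP hypothesis. For every $\alpha>\varphi$ and all $K\ge K_0(\alpha)$, no efficient deterministic algorithm has a finite rate.*

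Appendix B contains the proof. Part 1 is the standard argument of [6, 10]. Parts 2 and 3 use the method of Daniely, Linial and Shalev-Shwartz [11] for turning a learner into a refutation algorithm. They were guided by the duality between quadratic inequalities and pairwise independence [2].

Under the hypothesis, Theorems 3 and 4 show that the best efficient deterministic rate is

$$\Theta(K+\alpha^2K^2),$$

uniformly over $K\ge3$ and over $\alpha$ in any closed subinterval of $[0,\varphi)$. The term $\alpha^2K^2$ and the threshold $\varphi$ are purely computational, because the rate $O(K\log K)$ is attainable for every $\alpha$ with unlimited time [1, 10].

### 4.3 Beyond the golden ratio

Above $\varphi$, a polynomial bound remains available. It needs only a Euclidean bound on the incorrect scores:

$$\min_{c\in\mathbb R}\sum_{j\ne y_t}(z_{t,j}-c)^2\le\alpha^2\quad\text{for all }t.\tag{7}$$

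Each of (1) and (1') implies (7).

**Theorem 5.** *For every $\alpha\ge0$ there are constants $c_\alpha$ and $D_\alpha=O((1+\alpha)\log(2+\alpha))$, depending only on $\alpha$, with the following property. For every sequence, and every comparator of norm at most $B$ that satisfies (7), Algorithm 2 has*

$$M\le c_\alpha K\big((1+B)^{D_\alpha}+E\big),\qquad\text{where }E=|\{t:\ell_t^\star>1/2\}|\le4L.$$

Appendix C contains the proof. As in [6, 17], it constructs separating polynomials in the kernel space. Here their degree depends on neither $B$ nor $K$, and the sum of their norms is bounded independently of $K$. The linear dependence of the bound on $K$ is optimal, by the proof of Theorem 4(1).

## 5 Discussions

**Randomization.** Theorem 4 concerns deterministic algorithms, which is the setting of [16]. For $\alpha<\varphi$, an $(\alpha,B)$-separable sequence becomes one-versus-rest separable after a constant feature is added. The randomized algorithm of [6] then makes $O(K(B^2+K))$ mistakes in expectation. The term $\alpha^2K^2B^2$ is therefore the cost of requiring determinism and efficiency together.

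**The two orderings.** The distinction between (1) and (1') affects what can be achieved. Under the random CSP hypothesis, condition (1') admits no finite rate for efficient deterministic algorithms when $1/\varphi<\alpha<1$ and $K$ is large (Appendix B.3). A bound of the form (2) is then impossible, while Theorem 5 still applies.

**Cost.** Algorithm 1 uses $O(Kd^2)$ operations per round, whereas CSPA uses $O(Kd)$. Our results are theoretical, and we make no claim about empirical performance.

## 6 Conclusion

We gave an efficient deterministic algorithm whose mistake bound has order $(K+\alpha^2K^2)B^2+L$ for every fixed spread below the golden ratio. Under the random CSP hypothesis, both the coefficient of $B^2$ and the range of $\alpha$ are optimal. For every larger fixed spread, we gave a bound that is linear in $K$ and polynomial in $B$. It remains open to find the best exponent of $B$ above $\varphi$, and the exact threshold for each small $K$.

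## Appendix A. Proof of Theorem 3

We first prove the quadratic inequality satisfied by an incorrect label.

**Lemma 6.** *Suppose that $\sum_jz_j=0$ and $\Delta(\mathbf z,y)\le\alpha<\varphi$. Let $\bar\ell=\min\{1,\max\{0,1-\gamma(\mathbf z,y)\}\}$. Then for every $i\ne y$,*

$$G:=(1-2\eta)\|\mathbf z\|^2-K(z_i^2+\alpha z_i)\ \ge\ \frac\kappa5-48\,\bar\ell .$$

*Proof.* Write $\gamma$ and $\Delta$ for the margin and the spread, and put $g=\gamma-\Delta$. For $j\ne y$ let $\delta_j=\max_{l\ne y}z_l-z_j\ge0$, so that $\sum_{j\ne y}\delta_j=\Delta$. Since the scores sum to zero, $z_y=\gamma-g/K$ and $z_j=-\delta_j-g/K$. Therefore

$$\|\mathbf z\|^2=\gamma^2+\sum_{j\ne y}\delta_j^2-\frac{g^2}K\le\gamma^2+\Delta^2 .$$

Moreover $G=F-2\eta\|\mathbf z\|^2$, where

$$F=\|\mathbf z\|^2-K(z_i^2+\alpha z_i)=\gamma^2+\sum_{j\ne y}\delta_j^2-\frac{2g^2}K+K\delta_i(\alpha-\delta_i)+(\alpha-2\delta_i)g .$$

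The term $K\delta_i(\alpha-\delta_i)$ is nonnegative, because $\delta_i\le\Delta\le\alpha$. Recall that $\kappa/5\le1/4$ and $\eta\le1/48$.

*Case 1: $g\ge0$.* Since $\alpha-2\delta_i\ge-\Delta$ and $K\ge3$,

$$F\ge(g+\Delta)^2-\tfrac23g^2-\Delta g=\tfrac13g^2+g\Delta+\Delta^2\ge\tfrac13\gamma^2 .$$

Also $\|\mathbf z\|^2\le2\gamma^2$ and $\gamma\ge1-\bar\ell\ge0$. Thus $G\ge\gamma^2/4\ge1/4-\bar\ell/2$.

*Case 2: $g<0$ and $\gamma\ge1/2$.* As $\Delta<\varphi$, we have $|g|\le\Delta-1/2\le\Delta/\sqrt2$. Hence $2g^2/K\le\Delta^2/K\le\sum_j\delta_j^2$. Also $(\alpha-2\delta_i)g\ge\alpha g\ge\alpha\gamma-\alpha^2$. Using $\gamma\ge1-\bar\ell\ge0$, we get

$$F\ge\gamma^2+\alpha\gamma-\alpha^2\ge\kappa-4\bar\ell .$$

Finally $2\eta\|\mathbf z\|^2\le4\eta\alpha^2\le12\eta=\kappa/5$, so $G\ge4\kappa/5-4\bar\ell$.

*Case 3: $g<0$ and $\gamma<1/2$.* Using $\gamma^2=(g+\Delta)^2\ge g^2-2\alpha|g|$, we get

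$$G\ge(1-2\eta)\gamma^2-2\eta\alpha^2-\tfrac23g^2-\alpha|g|\ge\frac{g^2}4-3\alpha|g|-\frac{\alpha^2}{24}\ge-\Big(9+\frac1{24}\Big)\alpha^2>-23.7 .$$

In this case $\bar\ell\ge1/2$, so $\kappa/5-48\bar\ell\le-23.75$. ∎

*Proof of Theorem 3.* Let $\Psi=\sum_i\Psi(A_i,\mathbf h_i)$. It is initially zero, and we bound its final value from both sides.

*Lower bound.* In a round $t\in\mathcal M$, the coefficients $c_i=\omega_tr_i$ satisfy $|c_i|\le1$ and $|c_i|v_i\le\omega_tV_t\le\eta/3$. So Lemma 1 applies to every class.

The sum $\sum_ir_i(p_i^2+bp_i+\theta v_i)$ is a maximum minus an average, and is therefore nonnegative. Hence $\Psi$ increases by at least $\frac12\eta\theta\,\omega_tV_t\ge0$. If $\omega_t<1$, then $\omega_tV_t>\eta/6$, and the increase is at least $\eta^2\theta/12\ge\kappa/(10K)$. Thus

$$\Psi\ge\frac{\kappa}{10K}\,|\{t\in\mathcal M:\omega_t<1\}|.\tag{8}$$

*Upper bound.* Since $\sum_ir_i=0$ and $\sum_i|r_i|\le2$, a mistake increases $\sum_i\operatorname{tr}A_i$ by at most $2\eta\omega_t$. From $\log\det X\le\operatorname{tr}(X-I)$ for $X\succ0$, we obtain

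$$\theta\sum_i\log\det(A_i/\lambda)\le\frac{2\eta\theta}\lambda\sum_{t\in\mathcal M}\omega_t=\frac\kappa{10K}\sum_{t\in\mathcal M}\omega_t.\tag{9}$$

Next, $\sum_i\min Q_i\le\sum_iQ_i(\mathbf u_i)$, and the right side is initially at most $\lambda B^2$. Consider a round $t\in\mathcal M$, and write $\mathbf z=\mathbf z_t$ and $\bar\ell_t=\min\{\ell_t^\star,1\}$. As $\sum_iz_i=0$, the right side changes by

$$\omega_t\sum_i\big[(r_i+\eta|r_i|)z_i^2+r_ibz_i\big]\le\omega_t\Big[(1+\eta)\big(z_{\hat y_t}^2+\alpha z_{\hat y_t}\big)-\frac{1-\eta}K\|\mathbf z\|^2\Big].$$

We have $1-\eta\ge(1+\eta)(1-2\eta)$ and $\hat y_t\ne y_t$. By Lemma 6, the change is at most

$$-\frac{\omega_t(1+\eta)}K\Big(\frac\kappa5-48\bar\ell_t\Big)\le-\frac{\kappa\,\omega_t}{5K}+\frac{49\,\bar\ell_t}K.\tag{10}$$

*Combining the bounds.* Inequalities (8), (9) and (10) give

$$\frac\kappa{10K}\Big(|\{t\in\mathcal M:\omega_t<1\}|+\sum_{t\in\mathcal M}\omega_t\Big)\le\lambda B^2+\frac{49}K\sum_{t\in\mathcal M}\bar\ell_t .$$

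The expression in parentheses is at least $M$, and $\lambda=80(18+\alpha^2K)/\kappa$. This proves (5).

By the Cauchy–Schwarz inequality, $\sum_{t\in\mathcal M}\bar\ell_t\le\sqrt{ML}$. For $X,Y\ge0$, the inequality $M\le X+Y\sqrt M$ implies $\sqrt M\le\sqrt X+Y$. This proves (6). ∎

## Appendix B. Proof of Theorem 4

Let $\mathcal V_i$ be the set of score vectors for which label $i$ can be rejected:

$$\mathcal V_i=\{\mathbf z\in\mathbb R^K:\ \gamma(\mathbf z,y)\ge1\text{ and }\Delta(\mathbf z,y)\le\alpha\text{ for some }y\ne i\}.$$

These sets are closed and invariant under adding multiples of $\mathbf 1$. Exchanging coordinates $1$ and $i$ maps $\mathcal V_1$ onto $\mathcal V_i$.

Call a finitely supported random vector $Z\in\mathbb R^K$ *balanced* if there is $\sigma>0$ such that

$$\mathbb E(Z_i-Z_j)=0\quad\text{and}\quad\mathbb E(Z_i-Z_j)^2=2\sigma^2\qquad\text{for all }i\ne j.$$

### B.1 The reduction

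**Lemma 7.** *Suppose that every value of some balanced $Z$ lies within Euclidean distance $\delta\ge0$ of $\mathcal V_1$. Under the random CSP hypothesis, no efficient deterministic algorithm has a rate $C$ with $4C\delta^2<1$.*

*Proof.* Suppose that such a learner exists. By increasing $C$ slightly, we may assume that it is a positive rational.

*Step 1: the predicate.* Let $\bar Z$ be the average of the coordinates of $Z$. The vector $Z-\bar Z\mathbf 1$ has mean zero. Its covariance is determined by the numbers $\mathbb E(Z_i-Z_j)^2$, and equals $\sigma^2(I-\mathbf 1\mathbf 1^\top/K)$. With an independent uniform sign $\xi$, put

$$Y=(Z-\bar Z\mathbf 1)/\sigma+\xi\mathbf 1/\sqrt K .$$

Then $Y$ has mean zero and covariance $I$, and $\sigma Y$ is always within distance $\delta$ of $\mathcal V_1$.

Let $N$ be a large even integer. Round each $\sqrt{N-1}\,Y_a$ without bias to one of the two adjacent even integers, independently given $Y$. The result has second moment $N-1+s_a$ for some $s_a\in[0,1]$. Add an independent symmetric variable with values in $\{0,\pm2\}$ and variance $1-s_a$. This gives a vector $S$ of even integers with

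$$\mathbb ES=\mathbf 0,\qquad\mathbb E\,SS^\top=NI,\qquad|S_a-\sqrt{N-1}\,Y_a|\le4 .$$

Put $\tau=\sigma/\sqrt{N-1}$ and $\delta'=\delta+4\tau\sqrt K$, so that $\tau S$ is always within distance $\delta'$ of $\mathcal V_1$. Fix $N$ large enough that $|S_a|\le N$ always holds and $4C\delta'^2<1$.

Given $S$, draw the rows of $W\in\{\pm1\}^{K\times N}$ independently, with row $a$ uniform among the sign vectors of sum $S_a$. For $a\ne a'$, $l\ne l'$ and any $l''$,

$$\mathbb EW_{al}=0,\qquad\mathbb EW_{al}W_{al'}=\frac{\mathbb ES_a^2-N}{N(N-1)}=0,\qquad\mathbb EW_{al}W_{a'l''}=\frac{\mathbb ES_aS_{a'}}{N^2}=0 .$$

So $W$ has uniform pairwise marginals. Let $P$ be its support.

For any sign matrix $w$, let $f(w)\in\mathbb R^K$ be $\tau$ times its vector of row sums. The distance from $f(w)$ to $\mathcal V_1$ is at most $\delta'$ for $w\in P$. For all other $w$ it is at most some constant $\Gamma$.

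*Step 2: the test.* Take an instance for $P$ with $n$ variables and $m=\rho n$ constraints. Let $M_0=\lfloor m/(2K)\rfloor$, and let $B$ be the largest integer with $CB^2<M_0$. We run the learner with this $B$ on the space $\mathbb R^{K\times n}\times\mathbb R^{M_0}$.

Let $\pi_i$ be the transposition of $1$ and $i$, with $\pi_1$ the identity. A constraint has variables $j_{al}$ and signs $\chi_{al}$. For $i\in[K]$ and $r\in[M_0]$, its *$(i,r)$-encoding* is

$$\mathbf x=\Big(\frac1{2KN}\sum_{a,l}\chi_{al}\,\mathbf e_{(\pi_i(a),\,j_{al})},\ \ \frac12\mathbf e_r\Big).$$

This is a rational vector of norm at most $1$.

Process the constraints in batches of $K$. Suppose that the learner has played $r-1$ rounds when a batch begins. For each $i$, use a copy of the learner to compute its proposal on the $(i,r)$-encoding of the $i$th constraint in the batch. If this proposal equals $i$ for some $i$, take the first such $i$, give that encoding to the actual learner, and answer "wrong". Then move to the next batch.

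Accept as soon as $M_0$ rounds have been played, and reject if the batches run out first. The test runs in polynomial time.

*Step 3: random instances are accepted.* The distribution of the $(i,r)$-encoding of a random constraint does not depend on $i$. Condition on the earlier batches, and let $q_i$ be the probability that the learner proposes $i$ on a draw from this distribution. Then $\sum_iq_i=1$.

The constraints of a batch are independent, so the batch produces a round with probability $1-\prod_i(1-q_i)\ge1-1/e>1/2$. There are $\lfloor m/K\rfloor$ batches. By Azuma's inequality, the test accepts with probability $1-o(1)$.

*Step 4: nearly satisfiable instances are rejected.* Suppose that $\psi\in\{\pm1\}^n$ violates at most $\varepsilon m$ constraints, and that the test accepts. We construct a comparator for the $M_0$ rounds played.

On the first block, give $\mathbf u_a$ the entry $2KN\tau\psi_j$ at each coordinate $(a,j)$, and zero elsewhere. Consider round $r$, with proposal $i$, and let $w_{al}=\chi_{al}\psi_{j_{al}}$ for the constraint used in that round. The first block contributes the score vector $f(w)$ with coordinates $1$ and $i$ exchanged.

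Some correction $\mathbf c_r\in\mathbb R^K$ therefore moves this vector into $\mathcal V_i$. We can take $\|\mathbf c_r\|\le\delta'$ if $\psi$ satisfies the constraint, and $\|\mathbf c_r\|\le\Gamma$ otherwise. Give $\mathbf u_a$ the entry $2c_{r,a}$ at coordinate $r$ of the second block. This coordinate is used only in round $r$.

Every round now has a label, different from the proposal, with margin at least $1$ and spread at most $\alpha$. These labels agree with all the feedback given. Moreover,

$$\sum_a\|\mathbf u_a\|^2\le4K^3N^2\tau^2n+4\delta'^2M_0+4\Gamma^2\varepsilon m=(1+o(1))\Big(\frac{8K^4N^2\tau^2}\rho+4\delta'^2+8K\Gamma^2\varepsilon\Big)M_0 .$$

We have $4\delta'^2<1/C$ and $B^2=(1-o(1))M_0/C$. So for a small enough fixed $\varepsilon$, every large enough $\rho$, and all large $n$, the right side is at most $B^2$. The learner has then made $M_0>CB^2$ mistakes on an $(\alpha,B)$-separable sequence, which is impossible.

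Let the test reject outright for the finitely many remaining $n$. Steps 3 and 4 then contradict the hypothesis. ∎

### B.2 The three lower bounds

*Part 1.* For each $j=1,\dots,B^2$, present $\mathbf e_j$ a total of $K-1$ times and always answer "wrong". Some label $y(j)$ is never proposed on $\mathbf e_j$. The comparator $\mathbf u_i=\sum_{j:y(j)=i}\mathbf e_j$ has norm $B$, margin $1$ and spread $0$. The learner makes $(K-1)B^2$ mistakes.

For Parts 2 and 3 we take $Z=J\mathbf e_y+X\mathbf e_1$. Here $y$ is uniform on $\{2,\dots,K\}$ and independent of the finitely supported pair $(J,X)$, and $J>0$. For distinct $j,l\ge2$,

$$\mathbb E(Z_j-Z_l)^2=\frac{2\,\mathbb EJ^2}{K-1},\qquad\mathbb E(Z_1-Z_j)^2=\mathbb EX^2+\frac{\mathbb E(J^2-2JX)}{K-1}.$$

Also $\mathbb EZ_1=\mathbb EX$ and $\mathbb EZ_j=\mathbb EJ/(K-1)$. So $Z$ is balanced exactly when $\mathbb E\,\mu(J,X)=\mathbf 0$, where

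$$\mu(J,X)=\big((K-1)X-J,\ \ (K-1)X^2-2JX-J^2\big).$$

*Part 2.* If $\alpha^2K<9$, then $K+\alpha^2K^2<10K\le15(K-1)$, and Part 1 suffices.

Otherwise,

$$\frac{K}{\alpha^2(K-1)^2}\le\frac9{4\alpha^2K}\le\frac14 .$$

So there is $q\in(0,1/2]$ with $\alpha^2q(1-q)=K/(K-1)^2$, and it satisfies $q\le9/(2\alpha^2K)$. Let $\zeta$ be a Bernoulli variable with mean $q$, and put

$$J=1,\qquad X=\delta-\alpha\zeta,\qquad\delta=\alpha q+\frac1{K-1}.$$

Then $\mathbb EX=1/(K-1)$ and $\operatorname{Var}X=K/(K-1)^2$, which gives $\mathbb E\,\mu(J,X)=\mathbf 0$.

The vector $Z-\delta\mathbf e_1=\mathbf e_y-\alpha\zeta\mathbf e_1$ lies in $\mathcal V_1$. Since $\alpha\le\varphi$,

$$\delta\le\frac9{2\alpha K}+\frac3{2K}\le\frac7{\alpha K}.$$

By Lemma 7, any rate of an efficient deterministic algorithm is at least $\alpha^2K^2/196$. As $\alpha^2K\ge9$, this is at least $(K+\alpha^2K^2)/220$.

*Part 3.* Put $\beta=\alpha/(K-2)$, and let $(J,X)$ take the three values

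$$(1,-\alpha),\qquad(1,0),\qquad(1+\beta,\beta).$$

In each case $Z$ has margin $1$ and spread at most $\alpha$ for the label $y$, so $Z\in\mathcal V_1$. As $K\to\infty$,

$$\tfrac1K\mu(1,-\alpha)\to(-\alpha,\alpha^2),\qquad\mu(1,0)=(-1,-1),\qquad\mu(1+\beta,\beta)\to(\alpha-1,-1).$$

These three limits span the plane, and

$$(-\alpha,\alpha^2)+(\alpha^2-\alpha-1)(-1,-1)+(1+\alpha)(\alpha-1,-1)=\mathbf 0 .$$

For $\alpha>\varphi$ all three coefficients are positive. The origin is then interior to the triangle formed by the limits.

It follows that, for all large $K$, some positive combination of the three values of $\mu$ vanishes. Normalizing its coefficients gives a distribution of $(J,X)$ for which $Z$ is balanced. Lemma 7 with $\delta=0$ now excludes every finite rate. ∎

### B.3 The condition (1')

The proof of Lemma 7 uses only the closedness and the symmetries of the sets $\mathcal V_i$. It therefore also holds when these sets, and separability, are defined by (1').

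With $\beta=\alpha/(K-2)$, let $(J,X)$ take the values $(1+\alpha,\alpha)$, $(1,0)$ and $(1,-\beta)$. Each gives margin $1$ and satisfies (1'). After the first value of $\mu$ is divided by $K$, the three limits are $(\alpha,\alpha^2)$, $(-1,-1)$ and $(-1-\alpha,-1)$. They span the plane, and

$$(\alpha,\alpha^2)+(\alpha^2+\alpha-1)(-1,-1)+(1-\alpha)(-1-\alpha,-1)=\mathbf 0 .$$

The coefficients are positive for $1/\varphi<\alpha<1$. The argument of Part 3 then proves the claim made in Section 5.
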